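\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\R}{\mathbb{R}}

\title{\bfseries Finite convergence of Douglas--Rachford on cones\\
characterizes strictly convex Radon planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dao, Dressler, Liao and Roshchina showed that, in the Euclidean plane, the Douglas--Rachford method terminates on any two closed convex cones sharing a ray, and that no other member of a three-parameter family of projection methods does. We determine how far this extends when nearest points are taken in another strictly convex norm. The result holds if and only if the plane is a Radon plane, that is, Birkhoff orthogonality is symmetric.

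In strictly convex Radon planes we bound the number of iterations in terms of an angle between the edges of the cones, sharply up to a constant factor. We also prove termination for a line or halfplane and a convex polygon with more than one common point, although in some of these planes a feasible nonpolyhedral problem has unbounded iterates.

In every other strictly convex plane we construct two halfplanes with a nonterminating orbit, and two polyhedral sets with an open set of such orbits; both pairs have a common interior point. In finite dimension at least three, termination on pairs of intersecting halfspaces characterizes the Euclidean norms among the strictly convex ones.
\end{abstract}

\section{Introduction}

A projection method looks for a common point of two closed convex sets by combining nearest point mappings with linear operations. The Douglas--Rachford method \cite{LM79}, for example, reflects the current point in one set, reflects the result in the other, and moves halfway to the point obtained. This description makes sense in any finite-dimensional space with a strictly convex norm. The usual analysis, however, needs an inner product, because it starts from the nonexpansiveness of reflections.

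Dao, Dressler, Liao and Roshchina \cite{DDLR} found a property that separates this method from the rest of the three-parameter family of \cite{DP18}. On two closed convex cones in the Euclidean plane, it reaches a fixed point after a bounded number of steps whenever it has a nonzero fixed point. The definition of a convex cone does not involve the norm, so one may ask how much Euclidean geometry their theorem needs. We answer this question for all strictly convex norms. The theorem holds in the infinite-dimensional family of Radon planes (Theorem~\ref{thm:cones}), where it cannot be explained by the classical convergence theory, since that theory fails (Example~\ref{ex:unbounded}). In every other plane it is false, already for two halfplanes (Theorem~\ref{thm:badnorms}). In particular it is false for the $\ell_p$ norm with any $p\in(1,\infty)\setminus\{2\}$, however close $p$ is to $2$.

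The earlier results on finite convergence that we know of are Euclidean. Building on Spingarn \cite{Spi85}, the paper \cite{BDNP16} treats an affine subspace and a polyhedron under Slater's condition. Two halfspaces, and a line and a polygon in the plane, are among the cases settled in \cite{BD17}. Liao \cite{Lia24} studies circumcentered reflections on cones in $\R^2$ and $\R^3$. Radon planes, on the other hand, are a familiar exception in approximation theory. Phelps \cite{Phe57} showed that symmetry of orthogonality governs the nonexpansiveness of nearest point mappings, and the plane is also exceptional in Hirschfeld's problem on alternating projections \cite{Kle63}. We refer to \cite{MS06} for a survey.

We use three existing ideas. Splitting the operator into linear pieces and following the induced map on rays comes from \cite{DDLR}; we replace their metric argument on the circle by an order argument. The sign condition behind Lemma~\ref{lem:lines} and Example~\ref{ex:halfspaces} is a known characterization of Radon planes; see \cite{Jam47a} and \cite[Corollary~3]{MS06}. Separable Lyapunov functions, like the one in Section~\ref{sec:polygon}, were used for nonconvex Euclidean problems in \cite{Ben15,DT19}.

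\medskip
Section~\ref{sec:main} describes the setting and states the results. The positive results are proved in Section~\ref{sec:finite}, and the examples that delimit them are constructed in Section~\ref{sec:counter}.

\medskip
Throughout, $X$ is a real normed space of finite dimension at least two. A functional $f$ \emph{norms} a vector $u\neq0$ if $\|f\|=1$ and $f(u)=\|u\|$. We always assume that $X$ is \emph{strictly convex}: each functional of norm one norms exactly one unit vector. The space is \emph{smooth} if each unit vector has exactly one norming functional. In that case the correspondence is an odd homeomorphism between the unit spheres of $X$ and its dual. A \emph{polygon} is the convex hull of a finite subset of the plane. A set is \emph{polyhedral at} a point if it agrees with a polyhedral set near that point. All sets onto which we project are nonempty.

\section{Projection Methods in Normed Spaces and the Main Results}\label{sec:main}

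Let $C\subseteq X$ be closed and convex. Each $x\in X$ has a unique nearest point $P_C(x)$ in $C$, and $P_C$ is continuous. Separating $C$ from a ball shows that, for $x\notin C$ and $c\in C$,
\begin{equation}\label{eq:projection}
c=P_C(x)\iff\text{some functional norming $x-c$ attains its maximum over $C$ at $c$}.
\end{equation}
In particular, if $f$ norms the unit vector $u$, then the projection onto $\ker f$ is the linear map
\begin{equation}\label{eq:hyperplane}
P_{\ker f}(x)=x-f(x)u .
\end{equation}
The same formula projects onto either halfspace bounded by $\ker f$ from outside that halfspace.

Put $R_C=2P_C-\Id$ and $P_C^\lambda=(1-\lambda)\Id+\lambda P_C$. For closed convex sets $A,B$ and parameters $\lambda,\mu\in(0,2]$, $\kappa>0$, the family considered in \cite{DDLR} is
\[
T_{\lambda,\mu}^\kappa=(1-\kappa)\Id+\kappa P_B^\mu\circ P_A^\lambda .
\]
Each of these operators fixes $A\cap B$ pointwise. The \emph{Douglas--Rachford operator} is $T_{DR}=T_{2,2}^{1/2}=\frac12(\Id+R_B\circ R_A)$. With $y=R_A(x)$, it can be written as
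\begin{equation}\label{eq:step}
T_{DR}(x)=x-P_A(x)+P_B(y)=x-\bigl(x-P_A(x)\bigr)-\bigl(y-P_B(y)\bigr).
\end{equation}
An orbit $x_n=T^n(x_0)$ \emph{terminates} if some $x_n$ belongs to the fixed point set $\Fix T$. A method \emph{converges finitely} on $(A,B)$ if all its orbits terminate.

\begin{definition}
A vector $u$ is \emph{Birkhoff orthogonal} to $v$, written $u\perp v$, if $\|u+tv\|\geq\|u\|$ for all $t\in\R$. A two-dimensional space is a \emph{Radon plane} if $u\perp v$ implies $v\perp u$.
\end{definition}

For $u\ne0$, the relation $u\perp v$ means that some functional norming $u$ vanishes at $v$. One quadrant of the unit circle of a Radon plane can be prescribed essentially at will, and determines the rest \cite[Section~6]{MS06}. A standard example, for $1<p<\infty$ and $1/p+1/p'=1$, is the mixed norm
\begin{equation}\label{eq:mixed}
\|(s,t)\|=\begin{cases}(|s|^p+|t|^p)^{1/p}&\text{if }st\geq0,\\ (|s|^{p'}+|t|^{p'})^{1/p'}&\text{if }st\leq0.\end{cases}
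\end{equation}
The $\ell_p$ plane itself is not Radon for $p\neq2$. Indeed, $(1,2)\perp(2^{p-1},-1)$, while the reverse relation requires $2^{(p-1)^2}=2$.

Suppose that $f$ and $g$ norm the unit vectors $u$ and $v$ of a strictly convex Radon plane. We define the \emph{angle} $\theta\in[0,\pi/2]$ between the lines $\ker f$ and $\ker g$ by
\begin{equation}\label{eq:angle}
\cos^2\theta=f(v)\,g(u).
\end{equation}
Lemma~\ref{lem:lines} shows that the right-hand side lies in $[0,1]$. In the Euclidean plane this is the usual angle. An \emph{edge line} of a cone is a line spanned by one of its nonzero boundary points. For cones $A$ and $B$, let $\theta(A,B)$ be the smallest positive angle between an edge line of $A$ and an edge line of $B$, or $\pi/2$ if there is no such angle.

Our first result extends \cite[Theorem~2.2]{DDLR} and makes its bound explicit.

\begin{theorem}\label{thm:cones}
Let $A$ and $B$ be closed convex cones in a strictly convex Radon plane $X$.
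\begin{enumerate}[(i)]
\item If $\Fix T_{DR}\neq\{0\}$, in particular if $A\cap B\neq\{0\}$, then $T_{DR}^n(X)\subseteq\Fix T_{DR}$ for every integer $n\geq24\pi/\theta(A,B)$.
\item If $\Fix T_{DR}=\{0\}$, then $A$ and $B$ are complementary subspaces, and $T_{DR}$ is a linear map that is either zero or invertible. Hence the orbit of $x_0$ terminates if and only if $T_{DR}(x_0)=0$.
\end{enumerate}
\end{theorem}

The bound in (i) is sharp up to the factor $24$; see Remark~\ref{rem:sharp}. Localizing as in \cite{BD17,DDLR} gives the following consequence.

\begin{corollary}\label{cor:local}
Let $A$ and $B$ be closed convex sets in a strictly convex Radon plane. Suppose that they have more than one common point and are polyhedral at each common point. Then every Douglas--Rachford orbit with a cluster point in $\Fix T_{DR}$ terminates. In particular, every convergent orbit terminates.
\end{corollary}

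\begin{proof}
Let $\bar x\in\Fix T_{DR}$. By \eqref{eq:step}, $P_A(\bar x)=P_B(R_A(\bar x))$, and we move the origin to this point. Near the origin, $A$ and $B$ agree with closed convex cones $A_0$ and $B_0$ such that $A_0\cap B_0\neq\{0\}$. Projections are continuous, and a local nearest point in a convex set is a global one. Therefore $T_{DR}$ agrees with the Douglas--Rachford operator of $(A_0,B_0)$ on a neighborhood $U$ of $\bar x$. Take $n$ from Theorem~\ref{thm:cones}(i) for these cones. If $x$ is close enough to $\bar x$, then $x,T_{DR}(x),\dots,T_{DR}^n(x)$ all lie in $U$, so $T_{DR}^n(x)$ is fixed.
\end{proof}

In the Euclidean plane all orbits of a feasible problem converge, and Corollary~\ref{cor:local} reduces to \cite[Corollary~2.5]{DDLR}. In a Radon plane even boundedness needs a separate argument. We give one in the following case.

\begin{theorem}\label{thm:polygon}
In a strictly convex Radon plane, let $A$ be a line or a closed halfplane, and let $B$ be a polygon having more than one point in common with $A$. Then the Douglas--Rachford method converges finitely on $(A,B)$.
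\end{theorem}

The next result shows that the assumption on the norm cannot be weakened.

\begin{theorem}\label{thm:badnorms}
Suppose that Birkhoff orthogonality in the strictly convex space $X$ is not symmetric.
\begin{enumerate}[(i)]
\item There are two closed halfspaces, bounded by hyperplanes through the origin and having a common interior point, such that $T_{DR}^n(z)=\tau^nz$ for some $z\neq0$, some $\tau\in(0,1/2)$ and all $n$.
\item If $\dim X=2$, there are two sets with a common interior point, each an intersection of at most two closed halfplanes, and a nonempty open set of starting points from which the Douglas--Rachford orbit does not terminate.
\end{enumerate}
\end{theorem}

Changing the parameters does not help in any plane (Example~\ref{ex:others}). We thus obtain a complete classification.

\begin{corollary}\label{cor:classification}
Let $X$ be strictly convex and finite-dimensional.
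\begin{enumerate}[(i)]
\item Let $\dim X=2$. The method $T_{\lambda,\mu}^\kappa$ converges finitely on all pairs of closed convex cones with $A\cap B\neq\{0\}$ if and only if $(\lambda,\mu,\kappa)=(2,2,1/2)$ and $X$ is a Radon plane.
\item Let $\dim X\geq3$. The Douglas--Rachford method converges finitely on all pairs of intersecting closed halfspaces if and only if the norm comes from an inner product.
\end{enumerate}
\end{corollary}

\section{Finite convergence in Radon planes}\label{sec:finite}

We first identify the linear pieces of the operator, then prove Theorem~\ref{thm:cones} by following rays around the circle, and finally turn to polygons.

\subsection{The linear pieces}

A strictly convex Radon plane is smooth. Indeed, let $u,v,w$ be nonzero with $u\perp v$ and $u\perp w$. Then $v\perp u$ and $w\perp u$, so each of $v$ and $w$ is normed by one of the two opposite unit functionals vanishing at $u$. By strict convexity, $v$ and $w$ are parallel.

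An \emph{Auerbach basis} of a plane is a pair of unit vectors $e_1,e_2$ with $e_1\perp e_2$ and $e_2\perp e_1$. Equivalently, both coordinate functionals have norm one. Every normed plane has such a basis: take two unit vectors spanning a parallelogram of maximal area. In a Radon plane, every unit vector belongs to one.

\begin{lemma}\label{lem:signs}
Let $e_1,e_2$ be an Auerbach basis of a smooth strictly convex plane, and let $h$ norm the unit vector $w=w_1e_1+w_2e_2$. Then $h(e_i)$ has the same sign as $w_i$ for $i=1,2$, and vanishes if $w_i$ does. If $w\notin\{\pm e_1,\pm e_2\}$, then $0<w_ih(e_i)<1$.
\end{lemma}

\begin{proof}
If $w=\pm e_i$, then smoothness makes $h$ the corresponding signed coordinate functional. Otherwise $|w_1|,|w_2|<1$ by strict convexity, so both products $w_ih(e_i)$ are less than $1$. Their sum is $h(w)=1$, so both are positive.
\end{proof}

\begin{lemma}\label{lem:lines}
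In a strictly convex Radon plane, let $f,g$ norm the unit vectors $u,v$, and put $S=\frac12(\Id+R_{\ker g}R_{\ker f})$. Then $f(v)g(u)\in[0,1]$. With $\theta$ given by \eqref{eq:angle}, we have $S=\Id$ if $\theta=0$ and $S=0$ if $\theta=\pi/2$. Otherwise $S$ has the nonreal eigenvalues $e^{\pm i\theta}\cos\theta$.
\end{lemma}

\begin{proof}
Choose an Auerbach basis with $e_1=u$, so that $f$ is the first coordinate. Put $\rho=f(v)g(u)=v_1g(e_1)$. If $v=\pm e_1$, then $\rho=1$ and the reflections coincide, so $S=\Id$. If $v=\pm e_2$, then $\rho=0$ and $R_{\ker g}=-R_{\ker f}$, so $S=0$. In all other cases $0<\rho<1$ by Lemma~\ref{lem:signs}. By \eqref{eq:hyperplane},
\[
R_{\ker g}R_{\ker f}(x)=x-2f(x)u-2g(x)v+4f(x)g(u)v .
\]
This map has determinant $1$ and trace $4\rho-2=2\cos2\theta$. Its eigenvalues are therefore $e^{\pm2i\theta}$, and those of $S$ are $\frac12(1+e^{\pm2i\theta})=e^{\pm i\theta}\cos\theta$.
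\end{proof}

Call a linear map \emph{elliptic with angle} $\theta\in(0,\pi/2)$ if its eigenvalues are positive multiples of $e^{\pm i\theta}$. For a suitable inner product, such a map is a rotation by $\theta$ followed by a scaling. The inner product depends on the map. Thus the pieces in the next statement, unlike those in \cite[Proposition~3.5]{DDLR}, need not share one.

\begin{proposition}\label{prop:pieces}
Let $A,B$ be closed convex cones in a strictly convex Radon plane $X$. Then $X$ is covered by at most $16$ closed convex cones, called \emph{cells}, on each of which $T_{DR}$ agrees with a linear map. This map is either idempotent, or elliptic with angle at least $\theta(A,B)$. In the second case the cell is pointed.
\end{proposition}

\begin{proof}
Let $C$ be a closed convex cone and put $C^\circ=P_C^{-1}(0)$. By \eqref{eq:projection}, a nonzero vector lies in $C^\circ$ exactly when its norming functional is nonpositive on $C$. An odd homeomorphism of circles preserves antipodal pairs and arcs of at most half a turn, so $C^\circ$ is a closed convex cone. We have $R_C=\Id$ on $C$ and $R_C=-\Id$ on $C^\circ$.

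Let $x\notin C\cup C^\circ$, put $c=P_C(x)$, and let $h$ norm $x-c$. Then $c\neq0$, $h(c)=0$ and $h\leq0$ on $C$. Hence $\ker h$ is an edge line, and $R_C=R_{\ker h}$ on the pointed cone $\cone\{c,x-c\}$. This cone depends only on $h$ and on the ray through $c$. There are at most two such cones unless $C$ is a line, in which case there are four and they cover $X$. In all cases, at most four closed convex cones cover $X$, with $R_C$ linear on each.

Take such covers for $A$ and $B$, and form the cells $\{x\in K_A: R_A(x)\in K_B\}$ from their members $K_A$ and $K_B$. If either reflection acts as $\pm\Id$, then the product of the two linear maps is an involution, and its average with $\Id$ is idempotent. Otherwise $K_A$ is pointed and Lemma~\ref{lem:lines} applies.
\end{proof}

\subsection{Circle dynamics without a metric}

The following statement uses neither nonexpansiveness nor a description of the kernel.

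\begin{proposition}\label{prop:circle}
Let $T\colon\R^2\to\R^2$ be continuous, and let finitely many closed convex cones cover $\R^2$. Suppose that on each of these cells $T$ agrees with an idempotent or an elliptic linear map, and that the elliptic cells are pointed. If $\Fix T\neq\{0\}$, then every orbit has at most two nonfixed terms in each idempotent cell, and at most $1+\pi/\theta$ in each elliptic cell with angle $\theta$.
\end{proposition}

\begin{proof}
The map $T$ is positively homogeneous. Let $Z$ be the set of rays on which $T(x)\in\R x$. It is a nonempty closed subset of the circle of rays. The only real eigenvalues of the pieces are $0$ and $1$, so $T(x)\in\{0,x\}$ on $Z$. If $x_0=0$ or the ray of $x_0$ belongs to $Z$, then $x_1$ is fixed and we are done.

Otherwise, parametrize the component of the complement of $Z$ containing the ray of $x_0$ by polar angles $t\in(\alpha,\beta)$, where $\beta-\alpha\leq2\pi$. On this arc $\det(x,T(x))$ does not vanish. Reversing the orientation if necessary, we assume that it is positive. For $x$ with angle $t$, let $\varphi(t)$ be the polar angle of $T(x)$ that lies in $(t,t+\pi)$. The function $\varphi$ is continuous. Finitely many points cut $(\alpha,\beta)$ into intervals, each contained in a cell. On such an interval $T$ is either elliptic, and $\varphi$ increases, or idempotent of rank one, and $\varphi$ is constant. Thus $\varphi$ is nondecreasing.

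Let $e\neq0$ have angle $\beta$, and let $S$ be the linear map acting on the last interval. By continuity $Se=T(e)\in\{0,e\}$. So $S$ is not elliptic, and must be idempotent of rank one. Suppose that $Se=0$. Then $x-Sx=s(x)e$ for a linear functional $s$ with $s(e)=1$. For $x$ close to $e$, with angle slightly less than $\beta$, we obtain
\[
\det(x,T(x))=-s(x)\det(x,e)<0,
\]
a contradiction. Hence $Se=e$. It follows that the ray of $e$ is fixed pointwise and that $\varphi=\beta$ near $\beta$. Since $\varphi$ is nondecreasing,
\[
t<\varphi(t)\leq\beta\qquad\text{for all }t\in(\alpha,\beta).
\]
The angles $t_n$ of the iterates therefore increase strictly as long as they are less than $\beta$, and an iterate with angle $\beta$ is fixed.

Consider the nonfixed terms in an idempotent cell. Their successors lie on a single line and have distinct angles in $(\alpha,\beta]$, so there are at most two of them.

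Now let $K$ be an elliptic cell with angle $\theta$ containing a nonfixed term. Its rays form an arc disjoint from $Z$, hence a subinterval of $(\alpha,\beta)$. Measure angles inside $K$ with an inner product for which its linear map is a scaled rotation. If $x_n,x_m\in K$ and $n<m$, then $t_n<t_{n+1}\leq t_m$, so $x_m$ is at least $\theta$ ahead of $x_n$ within $K$. As $K$ is pointed, its opening is less than $\pi$. It therefore contains at most $1+\pi/\theta$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
(i) Put $\theta=\theta(A,B)\leq\pi/2$. By Propositions~\ref{prop:pieces} and~\ref{prop:circle}, an orbit has at most $16(1+\pi/\theta)\leq24\pi/\theta$ nonfixed terms.

(ii) We have $A\cap B=\{0\}$. If $A-B\neq X$, some functional $f$ of norm one is nonpositive on $A$ and nonnegative on $B$. The unit vector $u$ normed by $f$ then satisfies $P_A(u)=P_B(-u)=0$, so $u$ is fixed, which is excluded. Thus $A-B=X$.

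Given $a\in A$, write $-a=a'-b$ with $a'\in A$ and $b\in B$. Then $b=a+a'\in A\cap B$, so $b=0$ and $-a\in A$. Hence $A$ is a subspace, and by symmetry so is $B$. If one of them is $\{0\}$, then the other is $X$ and $T_{DR}=0$. Otherwise they are distinct lines, and Lemma~\ref{lem:lines} completes the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $\ker f$ and $\ker g$ make an angle $\theta\in(0,\pi/2)$, and take $A=\ker f$ and $B=\{g\leq0\}$. On the halfplane $H=\{g\circ R_A\geq0\}$, the operator $T_{DR}$ is the elliptic map $S$ of Lemma~\ref{lem:lines}. Start on the boundary ray that $S$ turns into $H$. The iterates $x_n$ with $n\leq\pi/\theta$ are nonzero points of $H$, so none of them is fixed. Thus more than $\pi/\theta(A,B)$ iterations are needed.
\end{remark}

\subsection{A line or a halfplane and a polygon}\label{sec:polygon}

In this subsection $X$ is a strictly convex Radon plane and $B$ is a polygon. Given a line $L$, choose the origin and an Auerbach basis so that $L=\R e_1$. In the resulting coordinates, $P_L(p,q)=(p,0)$. Call $w$ a \emph{normal} at $b\in B$ if $P_B(b+w)=b$. For such a normal, \eqref{eq:projection} and Lemma~\ref{lem:signs} give $c_1,c_2>0$ with
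\begin{equation}\label{eq:normal}
c_1w_1(b_1-b_1')+c_2w_2(b_2-b_2')\geq0\qquad\text{for all }b'\in B .
\end{equation}
The weights depend on $w$. The next lemma trades them for a Lyapunov function adapted to $B$.

\begin{lemma}\label{lem:lyapunov}
Suppose that $L\cap B=[l_-,l_+]\times\{0\}$ is nonempty. There are $k_\pm,\gamma_\pm>0$ such that the functions
\begin{align*}
\Phi(p)&=\tfrac12k_+\max\{p-l_+,0\}^2+\tfrac12k_-\max\{l_--p,0\}^2,\\
\Psi(q)&=\tfrac12\gamma_+\max\{q,0\}^2+\tfrac12\gamma_-\max\{-q,0\}^2
\end{align*}
satisfy $\Phi'(b_1)w_1\geq\Psi'(-w_2)b_2$ for every $b\in B$ and every normal $w$ at $b$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_+$ if $w_2\leq0$ and $\gamma=\gamma_-$ if $w_2>0$. We need
\begin{equation}\label{eq:goal}
\Phi'(b_1)w_1+\gamma w_2b_2\geq0 .
\end{equation}
If $b_1\in[l_-,l_+]$, this follows from \eqref{eq:normal} with $b'=(b_1,0)$, whatever the constants are.

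The sets $B_+=\{b\in B:b_1>l_+\}$ and $B_-=\{b\in B:b_1<l_-\}$ are convex and miss $L$. Hence $b_2$ has a constant sign $\sigma_\pm\in\{-1,1\}$ on $B_\pm$. Join $(l_\pm,0)$ to a point of $B_\pm$ at which $\pm b_1$ is largest, and let $k_\pm$ be the absolute value of the slope of this segment. If $B_\pm$ is empty, put $\sigma_\pm=k_\pm=1$. For $b\in B_\pm$, the point $b'=(b_1,\sigma_\pm|\Phi'(b_1)|)$ lies on the segment. So \eqref{eq:normal} gives $w_2b_2\geq\sigma_\pm|\Phi'(b_1)|w_2$, and \eqref{eq:goal} will follow from
\begin{equation}\label{eq:reduced}
\pm w_1+\gamma\sigma_\pm w_2\geq0\qquad\text{for all normals $w$ at points of }B_\pm .
\end{equation}
Taking $b'=(l_\pm,0)$ in \eqref{eq:normal}, we see that
\begin{equation}\label{eq:excluded}
\text{no nonzero normal at a point of $B_\pm$ has both $\pm w_1\leq0$ and $\sigma_\pm w_2\leq0$.}
\end{equation}
In particular, \eqref{eq:reduced} holds when $w_2=0$.

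Fix $\varepsilon\in\{-1,1\}$. We choose the constant $\gamma$ that serves the normals with $\varepsilon w_2>0$. Let $m_\pm$ be the infimum of $\pm w_1/|w_2|$ over such normals at points of $B_\pm$, with $\inf\varnothing=+\infty$. Since $B$ has finitely many faces, the unit normals at points of $B_\pm$ form a compact set. Together with \eqref{eq:excluded}, this shows that $m_\pm>-\infty$, and that $m_\pm>0$ if $\sigma_\pm\varepsilon=-1$.

We also have $m_++m_-\geq0$. Indeed, by Lemma~\ref{lem:signs} the functional norming $(m,\varepsilon)$ is a positive multiple of $(p,q)\mapsto s(m)p+\varepsilon q$, where $s(m)$ has the sign of $m$. The function $s$ is continuous and injective, hence strictly increasing. Let $(m,\varepsilon)$ and $(m',\varepsilon)$ be normals at $b\in B_-$ and $b'\in B_+$. Adding the two support inequalities from \eqref{eq:projection} gives $(s(m')-s(m))(b_1'-b_1)\geq0$. Thus $m'\geq m$, as required.

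Condition \eqref{eq:reduced} now consists of the two requirements $m_\pm+\gamma\sigma_\pm\varepsilon\geq0$. Each is either an upper bound $\gamma\leq m_\pm$ with $m_\pm>0$, or a lower bound $\gamma\geq-m_\pm$ with $-m_\pm<+\infty$. If there is one bound of each kind, they are compatible because $m_++m_-\geq0$. Hence some $\gamma>0$ satisfies both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
Let $L$ be $A$ or its boundary line, and let $T_L$ be the Douglas--Rachford operator of $(L,B)$. If $T_L(p,q)=(p',q')$, then \eqref{eq:step} shows that
\begin{equation}\label{eq:linestep}
b\coloneqq P_B(p,-q)=(p',q'-q),\qquad\text{and}\qquad w\coloneqq(p-p',-q')\ \text{ is a normal at }b .
\end{equation}
When $L\cap B\neq\varnothing$, put $V(p,q)=\Phi(p)+\Psi(q)$ and $\gamma_0=\min\{\gamma_+,\gamma_-\}$. The function $V$ is nonnegative and has bounded sublevel sets. Convexity of $\Phi$, strong convexity of $\Psi$ and Lemma~\ref{lem:lyapunov} give
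\begin{equation}\label{eq:descent}
V(p,q)-V(p',q')\geq\Phi'(b_1)w_1-\Psi'(-w_2)b_2+\tfrac12\gamma_0b_2^2\geq\tfrac12\gamma_0b_2^2 .
\end{equation}

\emph{Case 1: $A=L$.} By \eqref{eq:descent}, an orbit $(p_n,q_n)$ of $T_L$ is bounded and $q_{n+1}-q_n\to0$. Let $(\bar p,\bar q)$ be a cluster point. Since $(p_n,q_n-q_{n-1})\in B$, we have $(\bar p,0)\in B$. By continuity, $T_L(\bar p,\bar q)=(p',\bar q)$ for some $p'$. So $(\bar p-p',-\bar q)$ is a normal at $(p',0)$, and \eqref{eq:normal} with $b'=(\bar p,0)$ gives $p'=\bar p$. The cluster point is therefore fixed by $T_L$. So far we have used only that $L\cap B\neq\varnothing$. Corollary~\ref{cor:local} now shows that the orbit terminates.

\emph{Case 2: $A=\{q\leq0\}$.} Here $T_{DR}=T_L$ on $\{q\geq0\}$ and $T_{DR}=P_B$ on $A$. Suppose that some orbit does not terminate. Then the successor $b=P_B(x)$ of any iterate $x\in A$ has $b_2>0$. If $L\cap B$ were empty, $B$ would lie in $\{q\leq-\delta\}$ for some $\delta>0$. No iterate could then lie in $A$, although by \eqref{eq:linestep} each step would lower $q$ by at least $\delta$. Hence $L\cap B\neq\varnothing$, and $V$ is defined.

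For an iterate $x=(p,q)\in A$ with successor $b$, the normal $w=x-b$ satisfies $-w_2\geq b_2>0$. By Lemma~\ref{lem:lyapunov},
\[
V(x)\geq\Phi(b_1)+\Phi'(b_1)w_1\geq\Phi(b_1)+\gamma_+b_2^2=V(b)+\tfrac12\gamma_+b_2^2 .
\]
Together with \eqref{eq:descent}, this shows that $V$ does not increase along the orbit. If infinitely many iterates lie in $A$, the second coordinates of their successors tend to zero, so the orbit has a cluster point in $L\cap B$. Otherwise a tail of the orbit is an orbit of $T_L$ in $\{q>0\}$. By Case~1 it has a cluster point in $\{q\geq0\}$ fixed by $T_L$. Either way the orbit has a cluster point in $\Fix T_{DR}$, contradicting Corollary~\ref{cor:local}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

Examples~\ref{ex:halfspaces}--\ref{ex:open} concern norms with asymmetric orthogonality, and Example~\ref{ex:others} concerns the other parameter values. Example~\ref{ex:unbounded} shows that polyhedrality in Theorem~\ref{thm:polygon} matters even for boundedness. The first construction exploits the fact that, without symmetry, the product in \eqref{eq:angle} can be negative.

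\begin{example}[Two halfspaces]\label{ex:halfspaces}
Let $u,w\in X$ be unit vectors with $u\perp w$ and $w\not\perp u$. Choose the sign of $w$ so that $\|w-tu\|<1$ for some $t>0$. Let $s\in(0,t)$ be so small that $\|w-tu\|<\|w-su\|$, and put
\[
v=\frac{w-su}{\|w-su\|}.
\]
Let $f$ norm $u$ and vanish at $w$, let $g$ norm $v$, and take $A=\{f\leq0\}$ and $B=\{g\leq0\}$. Then $\alpha=-f(v)$ and $\beta=g(u)$ are positive, and $A\cap B$ has interior points. If $\tau\in(0,1/2)$ is the positive root of
\begin{equation}\label{eq:tau}
\tau^2=\alpha\beta(1-2\tau),
\end{equation}
then $z=\alpha u+\tau v$ is nonzero and $T_{DR}^n(z)=\tau^nz$ for all $n$.
\end{example}

\begin{proof}
We have $\alpha=s/\|w-su\|>0$. Moreover,
\[
\|w-tu\|\geq g(w-tu)=\|w-su\|-(t-s)\beta ,
\]
so $\beta>0$. Since $f(u)g(v)-f(v)g(u)=1+\alpha\beta\neq0$, the functionals $f$ and $g$ are independent, and $A\cap B$ has interior points.

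Now $f(z)=\alpha(1-\tau)>0$, so $y=R_A(z)=-\alpha(1-2\tau)u+\tau v$. By \eqref{eq:tau},
\[
g(y)=\tau-\alpha\beta(1-2\tau)=\tau(1-\tau)>0 .
\]
Thus \eqref{eq:hyperplane} gives
\begin{equation}\label{eq:feet}
P_A(z)=z-(1-\tau)\alpha u,\qquad P_B(y)=z-(1-\tau)(2\alpha u+\tau v).
\end{equation}
By \eqref{eq:step}, $T_{DR}(z)=z-(1-\tau)(\alpha u+\tau v)=\tau z$. Positive homogeneity gives the formula for all $n$.
\end{proof}

This exhibits a ray of bad starting points. To obtain an open set of them, we distinguish two cases.

\begin{example}[Nonsmooth planes]\label{ex:corner}
Suppose that distinct functionals $f$ and $g$ norm the same unit vector $u$. The halfplanes $A=\{f\leq0\}$ and $B=\{g\geq0\}$ have a common interior point, and every Douglas--Rachford orbit starting in the nonempty open set $U=\{f>\max\{g,0\}\}$ is unbounded.
\end{example}

\begin{proof}
The functionals are independent, so $U$ and the interior of $A\cap B$ are nonempty. For $x\in U$ we have $g(R_A(x))=g(x)-2f(x)<0$, and \eqref{eq:step} gives $T_{DR}(x)=x+(f(x)-g(x))u$. This step increases $f$ and preserves $f-g$. Hence $T_{DR}^n(x)=x+n(f(x)-g(x))u$.
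\end{proof}

In a smooth plane we cut each halfplane of Example~\ref{ex:halfspaces} once more, so that an entire quadrant is sent to the bad point $z$.

\begin{example}[Smooth planes that are not Radon]\label{ex:open}
In Example~\ref{ex:halfspaces}, let $X$ be a smooth plane and let $s$ be sufficiently small. For a suitable Auerbach basis, the sets
\[
A'=\{x:f(x)\leq0,\ x_2\leq z_2\},\qquad B'=\{x:g(x)\leq0,\ x_1\leq z_1\}
\]
have a common interior point. For all sufficiently large $\xi$ and $\eta$, their Douglas--Rachford operator $T$ satisfies
\[
T^{n+1}(z+\xi e_1+\eta e_2)=\tau^nz\qquad\text{for all }n\geq0 .
\]
\end{example}

\begin{proof}
Start with any Auerbach basis. If $u$ lay on a coordinate axis, then $w$ would lie on the other one, giving $w\perp u$. So $u$ lies in an open quadrant. By Lemma~\ref{lem:signs}, the vector $w\in\ker f$ lies in an adjacent open quadrant. Changing the signs and the order of the basis vectors, we arrange that
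\[
u_1<0<u_2,\qquad w_1>0,\qquad w_2>0 .
\]
Let $g_0$ norm $w$. From $1-tg_0(u)\leq\|w-tu\|<1$ we get $g_0(u)>0$. As $s\to0$, we have $v\to w$, $\alpha\to0$ and $\beta\to g_0(u)$. By \eqref{eq:tau},
\[
\tau\to0\qquad\text{and}\qquad\frac\alpha\tau=\frac{\tau}{\beta(1-2\tau)}\to0 .
\]
Fix $s$ so small that $v_1,v_2>0$ and $2\alpha u_1+\tau v_1>0$. Then $z_1,z_2>0$. Hence $A'$ and $B'$ agree with $A$ and $B$ near the origin, and have a common interior point.

By \eqref{eq:feet}, $P_A(z)\in A'$ and $P_B(y)\in B'$. Both sets contain the origin, so they also contain the respective multiples of these points by $\tau^n$. A nearest point that lies in a subset is nearest in that subset. It follows that $T(\tau^nz)=\tau^{n+1}z$ for all $n\geq0$.

Lemma~\ref{lem:signs} gives $f(e_1)<0<g(e_2)$. For all large $\xi,\eta>0$ we therefore have $z+\xi e_1\in A'$ and $z-\eta e_2\in B'$. Put $x=z+\xi e_1+\eta e_2$. Its projection onto the halfplane $\{x_2\leq z_2\}$ is $z+\xi e_1$, which is thus also $P_{A'}(x)$. So $R_{A'}(x)=z+\xi e_1-\eta e_2$. In the same way, the projection of this point onto $B'$ is $z-\eta e_2$. Now \eqref{eq:step} gives $T(x)=z$.
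\end{proof}

The next example adapts the constructions of \cite[Section~4]{DDLR} to an arbitrary strictly convex norm.

\begin{example}[The other methods]\label{ex:others}
In every strictly convex plane, and for every admissible $(\lambda,\mu,\kappa)\neq(2,2,1/2)$, there are closed convex cones with $A\cap B\neq\{0\}$ on which $T_{\lambda,\mu}^\kappa$ does not converge finitely.
\end{example}

\begin{proof}
Let $f$ norm a unit vector $u$, and put $L=\ker f$. For the pairs $(L,X)$, $(X,L)$ and $(L,L)$ the operator is linear, and $u$ is an eigenvector with the respective eigenvalues
\[
1-\kappa\lambda,\qquad1-\kappa\mu,\qquad1-\kappa+\kappa(1-\lambda)(1-\mu).
\]
The orbit of $u$ terminates only if the eigenvalue is $0$ or $1$. The first two pairs thus leave only $\lambda=\mu=1/\kappa$. The third eigenvalue is then $\lambda-1$, which leaves only $(2,2,1/2)$ and $(1,1,1)$.

For $(1,1,1)$, take a unit vector $v$ with $0<\|u-v\|<1$ and let $g$ norm it. Both $f(v)$ and $g(u)$ are positive, and they are less than $1$ by strict convexity. Hence $\rho=f(v)g(u)\in(0,1)$, and $f,g$ are independent. Take $A=\{f\leq0\}$, $B=\{g\geq0\}$ and $x\in\ker g$ with $f(x)=1$. Then $P_A(x)=x-u\notin B$, and $P_B(P_A(x))=x-u+g(u)v$. This point lies in $\ker g$, and $f$ takes the value $\rho$ at it, so it equals $\rho x$. The orbit $\rho^nx$ does not terminate.
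\end{proof}

\begin{example}[Divergence in a Radon plane]\label{ex:unbounded}
Equip $\R^2$ with the norm \eqref{eq:mixed} with exponents $4$ for $st\geq0$ and $4/3$ for $st\leq0$. The sets
\[
A=\R\times\{0\},\qquad B=\{(s,t):t\geq\max\{s,0\}^2\}
\]
share a ray, but the Douglas--Rachford orbit of $(1,0)$ is unbounded. In particular, this operator is not nonexpansive in any norm.
\end{example}

\begin{proof}
The standard basis is an Auerbach basis, so $R_A(p,q)=(p,-q)$. For $r>0$, the vector $(8r^3,-1)$ is normed by a positive multiple of $(s,t)\mapsto2rs-t$. This functional attains its maximum over $B$ at $(r,r^2)$. Given $p>0$ and $q\geq0$, let $r\in(0,p)$ solve $p=r+8r^3(q+r^2)$. Then
\[
(p,-q)=(r,r^2)+(q+r^2)(8r^3,-1),
\]
so $P_B(p,-q)=(r,r^2)$ and $T_{DR}(p,q)=(r,q+r^2)$. The orbit $(p_n,q_n)$ of $(1,0)$ therefore satisfies $p_n>0$ and
\[
q_{n+1}=q_n+p_{n+1}^2,\qquad p_n=p_{n+1}\bigl(1+8q_{n+1}p_{n+1}^2\bigr).
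\]
If $(q_n)$ were bounded, then $\sum p_n^2$ would be finite. The product $\prod(1+8q_np_n^2)$ would then converge, so $(p_n)$ would be bounded away from zero. These two conclusions are incompatible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:badnorms} and Corollary~\ref{cor:classification}]
Part (i) of the theorem is Example~\ref{ex:halfspaces}. Part (ii) follows from Example~\ref{ex:corner} if the plane is not smooth, and from Example~\ref{ex:open} if it is.

Part (i) of the corollary combines Theorem~\ref{thm:cones}(i), Theorem~\ref{thm:badnorms}(i) and Example~\ref{ex:others}. For part (ii) we use two published results. In a Euclidean space, the Douglas--Rachford method converges finitely on any two intersecting halfspaces \cite[Theorem~4.5]{BD17}. Conversely, finite convergence on all such pairs makes Birkhoff orthogonality symmetric by Theorem~\ref{thm:badnorms}(i). A real normed space of dimension at least three with symmetric Birkhoff orthogonality is an inner product space \cite{Day47,Jam47b}.
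\end{proof}

\section{Conclusion and Outlook}

Among strictly convex planes, finite convergence of the Douglas--Rachford method on cones sharing a ray is equivalent to symmetry of orthogonality. It persists in planes where the method can diverge on other feasible problems, and it can be destroyed by an arbitrarily small change of the Euclidean norm.

We have not settled the case of two arbitrary polygons with more than one common point in a strictly convex Radon plane. There we prove termination only for orbits with a fixed cluster point (Corollary~\ref{cor:local}). Theorem~\ref{thm:polygon} supplies such a point when the first set is a line or a halfplane, but its Lyapunov function depends on that line. We do not know whether two polygons can produce a periodic orbit that is not a fixed point.

\end{document}
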